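# Aggregation of a fixed number of quadratic inequalities over an arbitrary convex set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $k$ quadratic constraints imposed on an arbitrary convex set $G$. We show that if the constraints have no solution in an $O(\sqrt k)$-fold expansion of $G$, then their infeasibility on $G$ can be proved by fixing a bounded number of linear forms and then using a single aggregated inequality. The number of forms depends only on $k$, and the order $\sqrt k$ cannot be improved. This places an aggregation closure between the closed convex hulls of the solutions in $G$ and in its expansion. For fixed $k$ and a well-rounded convex body $G$, we turn the result into a reduction from $k$ quadratic constraints to the approximate minimization of one quadratic function over $G$. The reduction satisfies the constraints to a tolerance $\varepsilon$ and takes time polynomial in the dimension and in $\log(1/\varepsilon)$, in the real-number model. In particular, on such a body that is also symmetric, a $\beta$-approximation algorithm for maximizing one quadratic form gives an $O(k\beta)$-approximation, up to an additive $\varepsilon$, under $k$ additional constraints $x^TQ_jx\le1$ with arbitrary indefinite $Q_j$.

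**Keywords** Quadratic inequality, Aggregation, Convex hull, Approximation algorithm

## 1 Introduction

Aggregation replaces several constraints by one nonnegative combination of them. It underlies Lagrangian and surrogate duality [20] and many families of cutting planes. It is useful when a single constraint can be handled together with the convex part of a problem, and its strength depends on how little is lost in passing from several constraints to one.

For quadratic constraints, the loss is understood mainly when the convex part is very simple. Yıldıran [26] shows that two aggregations describe the convex hull of two strict quadratic inequalities in $\mathbb R^n$. Modaresi and Vielma [19] and Burer and Kılınç-Karzan [10] treat a conic quadratic and a quadratic inequality, and obtain the convex hull under additional assumptions. Dey, Muñoz and Serrano [13] consider three inequalities with a positive definite linear combination. Blekherman, Dey and Sun [9] consider any number of inequalities under hidden hyperplane convexity. Over a polytope, Santana and Dey [23] show that the convex hull of one quadratic constraint is second-order cone representable.

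There is a similar division among algorithms. A fixed number of quadratic constraints can be handled in polynomial time [5, 8, 14], but then the convex part must also consist of a fixed number of quadratics. One quadratic form can be approximately maximized over many convex bodies [7, 15, 18, 21], but these results have no nonconvex constraints. Between the two, He, Luo, Nie and Zhang [16] allow one indefinite constraint on an intersection of ellipsoids. With more than one, their ratio depends on the data.

In this paper we connect the two sides for every convex set $G$ and every number $k$ of quadratic constraints. Our first result (Theorem 4) says that aggregation becomes sufficient after two changes. We branch on a number of linear forms that depends only on $k$, and we accept solutions in an $O(\sqrt k)$-fold expansion of $G$. No assumption is made on the quadratics or on $G$. The expansion is necessary, and its order is optimal (Proposition 2).

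Our second result (Theorem 5) makes this effective for fixed $k$ and well-rounded $G$. The algorithm sees $G$ only through an oracle that approximately minimizes one quadratic function. It either proves that the system has no solution in $G$, or finds a point in an expansion of $G$ that violates the constraints by at most $\varepsilon$. In the real-number model its running time is polynomial in $n$ and $\log(1/\varepsilon)$, with no condition number and no constraint qualification. Approximation algorithms for one quadratic form over a symmetric body therefore extend to a fixed number of indefinite constraints at a constant loss (Corollary 3).

Section 2 fixes notation and states the results that we quote. Section 3 proves the convex hull results. Section 4 gives the algorithm, examples, and a comparison with earlier work.

## 2 Notation, preliminaries, and existing results

We write $[k]:=\{1,\dots,k\}$, $\mathbb B$ for the Euclidean unit ball, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The convex hull of a set $A$ is $\operatorname{conv}(A)$ and its closure is $\overline{\operatorname{conv}}(A)$. Inequalities between vectors are componentwise.

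### 2.1 Preliminaries

Let $\mathcal P_1,\dots,\mathcal P_k$ be symmetric matrices of order $n+1$. For points $x,z\in\mathbb R^n$ define

$$\langle x,z\rangle:=\left(\begin{bmatrix}x\\1\end{bmatrix}^T\mathcal P_j\begin{bmatrix}z\\1\end{bmatrix}\right)_{j\in[k]}\in\mathbb R^k,\qquad q(x):=\langle x,x\rangle .$$

When an argument is a direction, such as a difference of two points, its last coordinate $1$ is replaced by $0$. For a direction $u$ we write $Q(u):=\langle u,u\rangle$, so that $q(x+u)=q(x)+2\langle x,u\rangle+Q(u)$. Two directions $u,v$ are *orthogonal* if $\langle u,v\rangle=0$.

Given a convex set $\mathcal K\subseteq\mathbb R^k$, we study

$$S:=\{x\in\mathbb R^n: q(x)\in\mathcal K\}.$$

This covers equations, strict inequalities and non-strict inequalities.

**Definition 1** For a convex set $G$ and $\alpha\ge1$, the *$\alpha$-expansion* of $G$ is

$$G^\alpha:=\Big\{\sum_i c_ia_i:\ a_i\in G,\ \sum_ic_i=1,\ \sum_i|c_i|\le\alpha\Big\}=\tfrac{\alpha+1}2G-\tfrac{\alpha-1}2G .$$

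If $G=-G$, then $G^\alpha=\alpha G$. If $G$ is an affine subspace, then $G^\alpha=G$. We use throughout the constant

$$\alpha_k:=1+3\sqrt{k+1}.$$

**Definition 2** An affine subspace $H$ is *refuted on $G$* if $\operatorname{conv}(q(G\cap H))\cap\mathcal K=\emptyset$.

For the strict system $q(x)<0$, the separation theorem shows that $H$ is refuted exactly when

$$\sum_j\lambda_jq_j(x)\ge0\ \text{ on } G\cap H\qquad\text{for some }\lambda\in\mathbb R^k_+\setminus\{0\}.$$

In other words, a single aggregated inequality is already infeasible on the slice. The same holds for the system $q(x)\le0$ and compact $G$, with $>0$ in place of $\ge0$.

**Definition 3** *Branching* at $H$ on an affine function $f$ replaces $H$ by the subspaces $H\cap\{f=\theta\}$, $\theta\in\mathbb R$. A *refutation of depth $D$ on $G$* starts from $\mathbb R^n$, branches at most $D$ times along each path, and ends only in refuted subspaces. The function $f$ may depend on the current subspace.

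If a refutation on $G$ exists, then $S\cap G=\emptyset$. A branching has a continuum of children, and Section 4.1 shows how to keep only polynomially many.

### 2.2 Existing results

We use the topological Tverberg theorem for primes [4] and the colorful Carathéodory theorem [3].

**Theorem 1** *Let $p$ be prime, let $\Delta$ be a simplex with $(p-1)(k+1)+1$ vertices, and let $\rho:\Delta\to\mathbb R^k$ be continuous. Then there are points $w^1,\dots,w^p$ in pairwise disjoint faces of $\Delta$ with $\rho(w^1)=\dots=\rho(w^p)$.*

**Theorem 2** *If $y\in\operatorname{conv}(Y_i)$ for sets $Y_1,\dots,Y_{k+1}\subseteq\mathbb R^k$, then $y\in\operatorname{conv}\{y_1,\dots,y_{k+1}\}$ for some $y_i\in Y_i$.*

Section 4 also uses the following result of Grigoriev and Pasechnik [14, Corollary 1.6].

**Theorem 3** *Let $F:\mathbb R^N\to\mathbb R^s$ be a quadratic map and let $\pi$ be a polynomial of degree $d$. Whether $\pi(F(z))=0$ has a real solution can be decided with $(dN)^{O(s)}$ arithmetic operations.*

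Finally, we use cylindrical algebraic decomposition in a fixed number of variables [6]. A set defined there by at most $d$ polynomials of degree at most $d$ decomposes into $d^{O(1)}$ cylindrical cells. Each cell, and each projection of the set, is defined by $d^{O(1)}$ polynomials of degree $d^{O(1)}$. Emptiness can be decided with $d^{O(1)}$ operations.

## 3 Aggregation characterization of convex hulls

A subspace that is not refuted contains a few points of $G$ that satisfy the constraints on average. We show that enough such averaged solutions, taken in suitable position, combine into an exact solution.

### 3.1 Chains of averaged solutions

**Definition 4** A *chain* is a sequence of finite sets $A_1,\dots,A_L\subseteq\mathbb R^n$ such that, for every $t$,

(i) $\operatorname{conv}(q(A_t))\cap\mathcal K\ne\emptyset$, and

(ii) for each $a\in A_t$, the map $\langle a,\cdot\rangle$ is constant on $A_{t+1}\cup\dots\cup A_L$.

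**Proposition 1** *There is $L_k=(k+1)^{O(k)}$ such that every chain of length $L_k$ contained in a convex set $G$ satisfies $S\cap G^{\alpha_k}\neq\emptyset$. The same holds with length $O(k^3)$ if $\alpha_k$ is replaced by $1+\sqrt2\,(k+1)$.*

*Proof* Let $M:=(2k)^k+k+1$ for the first claim and $M:=k+1$ for the second. Choose a prime $p$ with $(k+1)M\le p\le2(k+1)M$. Put $T:=(p-1)(k+1)+1$ and take a chain of length $2T$.

*Step 1: orthogonal blocks.* For $t\in[T]$ choose probability distributions on $A_{2t-1}$ and $A_{2t}$ under which $q$ has means $y_t,y_t'\in\mathcal K$. Let $m_t,m_t'$ be the means of the distributions themselves, and let

$$U_t:=\{a-b:\ a,b\in A_{2t-1}\cup A_{2t}\}.$$

Condition (ii) has two consequences. Directions in $U_s$ and $U_t$ are orthogonal for $s\ne t$. Also, $\langle m_t,m_r\rangle=\langle m_t,m_t'\rangle=:g_t$ for all $r>t$.

Draw $a,\tilde a$ from the first distribution and $a'$ from the second, independently. Then

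$$e_t:=\mathbb E\,Q(a-\tilde a)=2y_t-2q(m_t),\qquad e_t':=\mathbb E\,Q(a-a')=y_t+y_t'-2g_t, \tag{1}$$

and both vectors lie in $\operatorname{conv}(Q(U_t))$.

*Step 2: the error at a weighted mean.* For $w$ in the standard simplex $\Delta\subseteq\mathbb R^T$, put $\tau_t:=\sum_{r>t}w_r$ and $m(w):=\sum_tw_tm_t$. By (1),

$$q(m(w))=\sum_t\big(w_t^2q(m_t)+2w_t\tau_tg_t\big)=y(w)-\rho(w), \tag{2}$$

where

$$y(w):=\sum_t\big(w_t^2y_t+w_t\tau_t(y_t+y_t')\big),\qquad 2\rho(w):=\sum_t\big(w_t^2e_t+2w_t\tau_te_t'\big).$$

Since $\sum_t(w_t^2+2w_t\tau_t)=1$, we have

$$y(w)\in\mathcal K,\qquad 2\rho(w)\in\operatorname{conv}\Big(\bigcup_{t:\,w_t>0}Q(U_t)\Big). \tag{3}$$

*Step 3: many orthogonal copies of the error.* Theorem 1 gives $w^1,\dots,w^p\in\Delta$ with disjoint supports and a common value $\rho^*:=\rho(w^i)$. Let $U^i$ be the union of the $U_t$ over the support of $w^i$. The sets $U^i$ are mutually orthogonal, and $2\rho^*\in\operatorname{conv}(Q(U^i))$ by (3).

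Form $M$ disjoint groups of $k+1$ indices $i$. In one group, Theorem 2 gives $u_i\in U^i$ and convex weights $\nu_i$ with $2\rho^*=\sum_i\nu_iQ(u_i)$. By orthogonality, $v:=\sum_i\sqrt{\nu_i/2}\,u_i$ satisfies $Q(v)=\rho^*$. It is a combination of chain points whose coefficients sum to zero and have $\ell_1$-norm at most

$$2\sum_i\sqrt{\nu_i/2}\le\sqrt{2(k+1)}.$$

The $M$ groups give mutually orthogonal directions $v_1,\dots,v_M$ of this kind.

*Step 4: the linear term.* Let $m:=m(w^1)$ and $l_j:=\langle m,v_j\rangle\in\mathbb R^k$. Let $z\in\mathbb R^M$ be a unit vector with $\sum_jz_jl_j=0$. By (2), the point $x:=m+\sum_jz_jv_j$ satisfies

$$q(x)=q(m)+\sum_jz_j^2\rho^*=y(w^1)\in\mathcal K .$$

It lies in $G^\alpha$ for $\alpha=1+\|z\|_1\sqrt{2(k+1)}$.

If $M=k+1$, such a $z$ exists and $\|z\|_1\le\sqrt{k+1}$. This proves the second claim.

For the first claim, choose among the $l_j$ a basis of their span that has maximum volume. By Cramer's rule, all $l_j$ have coordinates in $[-1,1]$ with respect to this basis. Divide the coordinate cube into at most $(2k)^k$ cubes of side $1/k$. Two non-basis vectors $l_i,l_j$ with $i\neq j$ fall in the same cube. Their difference is then a combination of basis vectors with coefficients of $\ell_1$-norm at most $1$. This linear dependence has $\ell_1$-norm at most $3$ and Euclidean norm at least $\sqrt2$. Normalizing it gives $\|z\|_1\le3/\sqrt2$, and hence $\alpha\le\alpha_k$. □

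### 3.2 Convex hulls

Put $D_k:=k(k+1)L_k$.

**Theorem 4** *Let $G\subseteq\mathbb R^n$ and $\mathcal K\subseteq\mathbb R^k$ be convex, and let $q$ be any quadratic map. If $S\cap G^{\alpha_k}=\emptyset$, then there is a refutation of depth $D_k$ on $G$. If $S\cap G^{1+\sqrt2(k+1)}=\emptyset$, then there is one of depth $O(k^5)$.*

*Proof* Proceed in rounds, starting from $H=\mathbb R^n$. If $H$ is refuted, stop. Otherwise Carathéodory's theorem gives a set $A\subseteq G\cap H$ of at most $k+1$ points with $\operatorname{conv}(q(A))\cap\mathcal K\ne\emptyset$. Branch successively on the $k$ components of $\langle a,\cdot\rangle$ for every $a\in A$. This takes at most $k(k+1)$ branchings.

The sets $A$ chosen along any path form a chain in $G$. By Proposition 1, every path stops within $L_k$ rounds, or within $O(k^3)$ rounds under the second hypothesis. □

For an affine function $\ell$, call the inequality $\ell\ge0$ *derivable in depth $D$* if, for every $\theta<0$, there is a refutation of depth $D$ on $G\cap\{\ell=\theta\}$. Let $R_D$ be the set of points that satisfy all such inequalities.

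**Corollary 1** *For all $G$, $\mathcal K$ and $q$ as in Theorem 4,*

$$\overline{\operatorname{conv}}(S\cap G)\ \subseteq\ R_{D_k}\ \subseteq\ \overline{\operatorname{conv}}(S\cap G^{\alpha_k}).$$

*Proof* Derivable inequalities are valid for $S\cap G$, which gives the first containment. For the second, let $\ell\ge0$ be valid for $S\cap G^{\alpha_k}$ and let $\theta<0$. The $\alpha_k$-expansion of $G\cap\{\ell=\theta\}$ lies in $G^{\alpha_k}\cap\{\ell=\theta\}$, so it misses $S$. Theorem 4 shows that $\ell\ge0$ is derivable. □

### 3.3 Necessity of the expansion

No amount of branching that is independent of $n$ can remove the expansion or reduce its order.

**Proposition 2** *Let $k\ge2$, $D\geq 0$ and $1\le\alpha<\sqrt k$. There are a symmetric, second-order cone representable convex body $G$ and $k$ strict quadratic inequalities such that $S\cap G^\alpha=\emptyset$, but there is no refutation of depth $D$ on $G$ and $0\in R_D$.*

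*Proof* Let $x=(x^1,\dots,x^k)$ with $x^j\in\mathbb R^{D+2}$. Take

$$G:=\Big\{x:\ \sum_j\|x^j\|\le1\Big\},\qquad q_j(x):=\frac{\alpha^2}{k^2}-\|x^j\|^2<0\quad(j\in[k]).$$

Every solution has $\sum_j\|x^j\|>\alpha$, so $S\cap G^\alpha=\emptyset$.

Let $H$ be a linear subspace of codimension at most $D+1$. For each $j$ it contains a unit vector supported on block $j$. These $k$ vectors lie in $G$, and the average of each $q_j$ over them is $\alpha^2/k^2-1/k<0$. Hence $H$ is not refuted.

In any branching scheme of depth $D$, the path that keeps the origin ends in such a subspace. This remains true if we first impose $\ell=\ell(0)$. Thus there is no refutation of depth $D$, and no inequality with $\ell(0)<0$ is derivable in depth $D$. □

## 4 Polynomial-time reduction to a single quadratic

In this section $k$ is fixed and the constraints are $q(x)\le0$. An equation counts as two inequalities. Implied constants and the degrees of polynomial bounds may depend on $k$. We count arithmetic operations, comparisons and square roots of real numbers.

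We assume that $\|\mathcal P_j\|\le1$ and that $G$ is compact and convex, with

$$r\mathbb B\subseteq G\subseteq\mathbb B. \tag{4}$$

By John's theorem, every convex body has an affine image that satisfies (4) with $r=1/n$. We take the body to be given in a position where $1/r$ is polynomially bounded, and call it *well-rounded*.

**Definition 5** Let $\beta\ge1$. A *$\beta$-oracle* for $G$ receives a quadratic function $f$ and a number $\eta>0$. It returns $x\in\beta G$ with $f(x)\le\min_Gf+\eta$.

### 4.1 Finite branching

Branching on a uniform grid of values would take time polynomial in $1/\varepsilon$. We show that a fine grid is needed only near a small set of almost critical values.

Let $h:\mathbb R^N\to\mathbb R^k$ be a quadratic map with Jacobian $J(z)$. Let $f$ be affine with unit gradient $d$, and let $K>0$. Consider the Riemannian metric

$$|v|_z^2:=\|v\|^2+K^2\|J(z)v\|^2 .$$

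The norm $\Gamma(z)$ of the gradient of $f$ in this metric satisfies

$$\Gamma^2=d^T(I+K^2J^TJ)^{-1}d=1-(Jd)^T(JJ^T+K^{-2}I)^{-1}Jd . \tag{5}$$

In particular, $(1+K\|J\|)^{-1}\le\Gamma\le1$. For $\gamma>0$ define

$$\Omega:=\{z:\ \|z\|\le3k+1,\ K\|h(z)\|\le2\},\qquad C_\gamma:=f\big(\{z\in\Omega:\ \Gamma(z)\le\gamma\}\big).$$

**Lemma 1** *The set $C_\gamma$ is covered by $\operatorname{poly}(N)$ intervals of length $\gamma$. The polynomial depends only on $k$.*

*Proof* The map $F(z):=(\|z\|^2,\,f,\,h,\,Jd,\,JJ^T)$ is quadratic and has $s=O(k^2)$ components. By (5), $\Gamma$ is a continuous function of $F$.

We first approximate the image of $F$ using a bounded number of parameters. For $\sigma>0$ and $\zeta=(z,e)\in\mathbb R^N\times\mathbb R^s$, put

$$\tilde F(\zeta):=\big(\|z\|^2+\|e\|^2,\ F(z)+\sigma e\big)\in\mathbb R^{s+1}.$$

The map $\tilde F$ has compact fibers. It is a submersion at $(z,0)$ for $z\ne0$, and hence on a dense open set.

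For $\lambda\in\mathbb R^{s+1}$, write the gradient of $\lambda^T\tilde F$ as $M_\lambda\zeta+b_\lambda$. The polynomial $\det M_\lambda$ is not identically zero, because the first component of $\tilde F$ is positive definite. The map

$$(\zeta,\lambda)\mapsto(\tilde F(\zeta),\,M_\lambda\zeta+b_\lambda)$$

is smooth and acts between spaces of equal dimension. It therefore sends $\{\det M_\lambda=0\}$ to a null set. By Fubini's theorem we can fix $c$ such that $(y,c)$ avoids this null set for almost every $y$.

Take such a $y$ that is also a regular value of $\tilde F$ and has a nonempty fiber. A maximizer of $c^T\zeta$ on that fiber satisfies $M_\lambda\zeta+b_\lambda=c$ for some $\lambda$, so it equals

$$\xi(\lambda):=M_\lambda^{-1}(c-b_\lambda).$$

By Sard's theorem, almost every point of the image of $\tilde F$ thus has the form $\tilde F(\xi(\lambda))$. These points are dense in the image, since $\tilde F$ is a submersion on a dense set.

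Let $z(\lambda)$ consist of the first $N$ coordinates of $\xi(\lambda)$. For any $z\in\Omega$, choose $\lambda$ with $\tilde F(\xi(\lambda))$ within $\sigma$ of $\tilde F(z,0)$. For $\sigma\le1$ this gives $\|\xi(\lambda)\|<3k+2$, and so $\|F(z(\lambda))-F(z)\|\le(3k+3)\sigma$. Define

$$\Lambda:=\{\lambda:\ \det M_\lambda\ne0,\ \|z(\lambda)\|<3k+2,\ K\|h(z(\lambda))\|<3,\ \Gamma(z(\lambda))<2\gamma\}.$$

By uniform continuity, if $\sigma$ is small enough then every point of $C_\gamma$ is within $\gamma$ of $f(z(\Lambda))$. It remains to cover $f(z(\Lambda))$.

The set $\{(\theta,\lambda):\lambda\in\Lambda,\ \theta=f(z(\lambda))\}$ lies in $\mathbb R^{s+2}$. It is defined by a bounded number of polynomials of degree $O(N)$. A cylindrical decomposition with $\theta$ as first variable expresses $f(z(\Lambda))$ as a union of $\operatorname{poly}(N)$ points and open intervals. Over each interval $I$ it gives a continuous semialgebraic section $\theta\mapsto\lambda(\theta)\in\Lambda$, defined by $\operatorname{poly}(N)$ polynomials of degree $\operatorname{poly}(N)$.

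Consider the curve $\theta\mapsto\big(z(\lambda(\theta)),\,Kh(z(\lambda(\theta)))\big)$. Each of its $N+k$ coordinates is bounded by $3k+2$ and has $\operatorname{poly}(N)$ intervals of monotonicity. Hence the curve has Euclidean length $\operatorname{poly}(N)$. This is also the length of $\theta\mapsto z(\lambda(\theta))$ in the metric $|\cdot|_z$. Along this curve, $f=\theta$ changes at rate at most $\Gamma<2\gamma$. Therefore $I$ has length at most $\gamma\operatorname{poly}(N)$. □

**Lemma 2** *Let $\delta,\eta\in(0,1]$, and suppose that $\|J\|=O(1)$ on the ball of radius $3k+1$. In time polynomial in $N$, $1/\delta$ and $\log(1/\eta)$, one can compute a finite set $\Theta\subseteq\mathbb R$ with the following property. For every $z$ with $\|z\|\le3k$ and $\|h(z)\|\le\eta$, there is $z'$ with*

$$\|z'-z\|\le\delta,\qquad\|h(z')\|\le2\eta,\qquad f(z')\in\Theta .$$

*Proof* We may assume that $f(0)=0$ and that $\delta$ is a power of two. Put $K:=\delta/\eta$. Let $\gamma$ run through $1,\frac12,\frac14,\dots$ until it falls below the lower bound on $\Gamma$ given after (5). There are $O(1+\log(1/\eta))$ such values. For each of them, divide $\mathbb R$ into closed dyadic cells of length $\delta\gamma/2$. Put into $\Theta$ both endpoints of every cell that meets $C_\gamma$. By Lemma 1, each $\gamma$ contributes $\operatorname{poly}(N)/\delta$ points.

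After clearing the positive denominator in (5) and adding slack variables, Theorem 3 decides whether a given interval meets $C_\gamma$. Repeated bisection of a dyadic cover of $f(\Omega)$ therefore lists these cells in polynomial time.

Now start at $z$ and follow the gradient flow of $f$ in the metric $|\cdot|_z$, at unit speed, for length $\delta$. Along this path $z$ moves by at most $\delta$ and $h$ changes by at most $\delta/K=\eta$. Thus the path stays in $\Omega$. Choose $\gamma$ with $\gamma/2<\min\Gamma\le\gamma$, where the minimum is over the path.

The values of $f$ on the path form an interval of length greater than $\delta\gamma/2$, and this interval meets a cell that meets $C_\gamma$. It is longer than the cell, so it contains one of the cell's endpoints. The corresponding point of the path is the required $z'$. □

### 4.2 Processing a slice

The next lemma replaces the choice of $A$ in the proof of Theorem 4 by calls to the oracle. Each call minimizes one aggregated quadratic.

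**Lemma 3** *Let $H$ be an affine subspace and let $\varepsilon\in(0,1)$. With a $\beta$-oracle, in time polynomial in $n$ and $\log(\beta/(\varepsilon r))$, one can do one of the following:*

*(i) conclude that no $x\in 2G\cap H$ has $q_j(x)\le\varepsilon/4$ for all $j$;*

*(ii) find $A\subseteq3\beta G\cap H$ with $|A|\le k+1$ such that $\operatorname{conv}(q(A))$ contains a vector whose entries are all at most $\varepsilon/2$.*

*Proof* If $H$ misses $2\mathbb B$, then (i) holds. Otherwise put

$$\varphi_0(x):=\operatorname{dist}(x,H)^2,\qquad\varphi_j:=q_j-\varepsilon/4\quad(j\in[k]).$$

On $2\beta G$ these functions are bounded in absolute value by some $C=O(\beta^2)$. By rescaling, the oracle also serves for $2G$ and returns points of $2\beta G$. Let $\eta:=(c\min\{\varepsilon,r\}/\beta^2)^4$ for a small constant $c>0$.

Run the ellipsoid method over the standard simplex $\Delta\subseteq\mathbb R^{k+1}$. At a center $\lambda\in\Delta$, call the oracle on $\lambda^T\varphi$ with accuracy $\eta$, and let $x$ be the answer. If $\lambda^T\varphi(x)>\eta$, then $\lambda^T\varphi>0$ on $2G$, and (i) holds. Otherwise store $x$ and use the cut $\{\mu:\mu^T\varphi(x)\ge\eta\}$.

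Suppose that some $\mu\in\Delta$ has $\mu^T\varphi(x)\ge2\eta$ for all stored $x$. Then the copy of $\Delta$ shrunk toward $\mu$ by the factor $\eta/(2C)$ satisfies all the cuts. After $O(\log(C/\eta))$ steps, the volume of the ellipsoid rules this out. By linear programming duality, there is then a distribution on the stored points with $\mathbb E\varphi_j\le2\eta$ for $j=0,\dots,k$. It is found by a linear program with a fixed number of rows.

Discard the points with $\varphi_0>\sqrt\eta$, whose total mass is at most $2\sqrt\eta$, and renormalize. Project the remaining points onto $H$. Each moves by at most $\eta^{1/4}\le r$, so it lands in $2\beta G+r\mathbb B\subseteq3\beta G$. These two operations change each mean $\mathbb Eq_j$ by $O(\beta^2\eta^{1/4})$, so the means are at most $\varepsilon/2$ when $c$ is small. Carathéodory's reduction leaves at most $k+1$ points. □

### 4.3 General convex bodies

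**Theorem 5** *Fix $k$. Let $G$ satisfy (4) and have a $\beta$-oracle, let $\|\mathcal P_j\|\le1$, and let $\varepsilon\in(0,1)$. There is a deterministic algorithm that either*

*(a) reports, correctly, that no $x\in G$ satisfies $q(x)\le0$, or*

*(b) returns $x\in(3\beta G)^{\alpha_k}$ with $q_j(x)\le\varepsilon$ for all $j\in[k]$.*

*Its numbers of operations and oracle calls are polynomial in $n$, $1/r$, $\log\beta$ and $\log(1/\varepsilon)$.*

*Proof* Put $\delta:=r/D_k$ and $\eta_i:=2^{\,i-D_k}\varepsilon/4$. We follow the rounds in the proof of Theorem 4, with two changes.

First, each round applies Lemma 3 to the current subspace. In case (i) the subspace is discarded, and in case (ii) we obtain the set $A$. Subspaces that miss $2\mathbb B$ are discarded as soon as they appear.

Second, each branching keeps finitely many children. Suppose that $i$ branchings have led to $H$, and that we now branch on $f$. If $f$ is constant on $H$, we keep $H$. Otherwise we rescale $f$ to have unit gradient on $H$, and use orthonormal coordinates on $H$ centered at its point of least norm. We apply Lemma 2 on $H\times\mathbb R^k$, with parameters $\delta$ and $\eta_i$, to

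$$h_j(x,s):=q_j(x)+s_j^2\qquad(j\in[k]).$$

We keep the children $H\cap\{f=\theta\}$ with $\theta\in\Theta$. The depth is at most the constant $D_k$, so the tree has polynomial size.

Suppose that $x^*\in G$ satisfies $q(x^*)\le0$. We claim that there is a path whose subspace after $i$ branchings contains a point $x$ with

$$\|x-x^*\|\le i\delta,\qquad\|q(x)_+\|\le\eta_i, \tag{6}$$

where $y_+$ denotes the positive part of $y$. For $i=0$ take $x=x^*$.

Given $x$ as in (6), we have $x\in G+r\mathbb B\subseteq2G$, so $\|x\|\le2$ and $|q_j(x)|\le5$. Choose $s_j^2:=(-q_j(x))_+$. Then $h(x,s)=q(x)_+$, and $(x,s)$ has norm at most $\sqrt{4+5k}\le3k$ in our coordinates. Lemma 2 gives a point $(x',s')$ with $x'$ in a retained child, $\|x'-x\|\le\delta$, and

$$\|q(x')_+\|\le\|h(x',s')\|\le2\eta_i=\eta_{i+1}.$$

This proves the claim.

By (6), case (i) of Lemma 3 never occurs on this path. Consequently, if every path is discarded before it produces $L_k$ sets, we may report (a).

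Otherwise some path produces a chain of length $L_k$ in $3\beta G$, with $\mathcal K:=\{y:y_j\le\varepsilon/2\text{ for all }j\}$. Apply Proposition 1 to the convex hull of the chain points. It gives coefficients $c$ with

$$\sum_ac_a=1,\qquad\|c\|_1\le\alpha_k,\qquad q\Big(\sum_ac_aa\Big)\in\mathcal K .$$

This is a system of fixed degree in a fixed number of variables. Using its decision procedure and bisection, we locate a box of diameter $c'\varepsilon/\beta^2$ that contains a solution, where $c'>0$ is a small constant. Any $c$ in this box with $\sum_ac_a=1$ and $\|c\|_1\le\alpha_k$ gives a point as in (b). □

An objective function can be treated as one more constraint.

**Corollary 2** *In the setting of Theorem 5, suppose that $q(x)\le0$ has a solution in $G$. Let $q_0$ be another quadratic function whose matrix has norm at most $1$. In polynomial time one can find $x\in(3\beta G)^{\alpha_{k+1}}$ with*

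$$q_j(x)\le\varepsilon\quad(j\in[k]),\qquad q_0(x)\le\min\{q_0(z):z\in G,\ q(z)\le0\}+\varepsilon .$$

*Proof* Add the constraint $(q_0-v)/4\le0$ and use tolerance $\varepsilon/8$. Bisect on $v\in[-3,2]$. Keep a lower value at which the system has no solution in $G$ and an upper value at which Theorem 5 returns a point. Stop when they differ by at most $\varepsilon/2$. □

### 4.4 Symmetric convex bodies

Approximation algorithms are usually stated for quadratic forms and in terms of the objective value. A *$\beta$-approximation algorithm* for $G$ receives a symmetric matrix $W$ and returns $x\in G$ with $x^TWx\ge\beta^{-1}\max_{z\in G}z^TWz$. On a symmetric body this is enough to implement Definition 5.

**Lemma 4** *Let $G=-G$ satisfy (4). A $\beta$-approximation algorithm for $G$ gives a $\sqrt{2\beta}$-oracle. For a function whose linear part is $b$, the oracle makes $O(\log(2+\beta\|b\|/\eta))$ calls to the algorithm.*

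*Proof* Changing signs, we must nearly maximize $g(x)=x^TWx+2b^Tx$. Let $g^*:=\max_Gg$ and $U:=\sqrt\beta\,\|b\|+\eta$.

For $\sigma\in[\eta,U]$, run the algorithm on $W+bb^T/\sigma$ and multiply its answer by $\pm\sqrt\beta$. This gives $y_\sigma\in\sqrt\beta\,G$ with $u_\sigma:=b^Ty_\sigma\in[0,U]$. Since $2t\le t^2/\sigma+\sigma$ for all $t$,

$$g^*\le y_\sigma^TWy_\sigma+\frac{u_\sigma^2}\sigma+\sigma=g(y_\sigma)+\frac{(u_\sigma-\sigma)^2}\sigma . \tag{7}$$

If $u_\eta\le\eta$, return $y_\eta$. Otherwise bisection finds $\sigma_-<\sigma_+$, with answers $y_\pm$ and values $u_\pm$, such that

$$u_->\sigma_-,\qquad u_+\le\sigma_+,\qquad\sigma_+-\sigma_-\le\frac{\eta}{1+U^2/\eta^2}.$$

If $u_-<u_+$, then $u_-\in[\sigma_-,\sigma_+]$, and by (7) we can return $y_-$.

In the remaining case put $\sigma:=\max\{\sigma_-,u_+\}$. Choose $w\in[0,1]$ with $wu_-^2+(1-w)u_+^2=\sigma^2$. Averaging (7) at $\sigma_-$ and $\sigma_+$ gives

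$$g^*\le w\,y_-^TWy_-+(1-w)\,y_+^TWy_++2\sigma+\eta .$$

Rotate the pair $(\sqrt w\,y_-,\sqrt{1-w}\,y_+)$ by a $2\times2$ orthogonal matrix into a pair $(z_1,z_2)$ with $b^Tz_1=\sigma$ and $b^Tz_2=0$. The rotation preserves the sum of the values of the form $W$. Hence one of the points $z_1\pm z_2$ has $g\ge g^*-\eta$. That point is a combination of $y_-$ and $y_+$ whose coefficients have $\ell_1$-norm at most $\sqrt2$, so it lies in $\sqrt{2\beta}\,G$. □

**Corollary 3** *Fix $k$. Let $G=-G$ satisfy (4) and have a $\beta$-approximation algorithm. For arbitrary symmetric matrices $Q_0,\dots,Q_k$, consider*

$$\mathrm{OPT}:=\max\{x^TQ_0x:\ x\in G,\ x^TQ_jx\le1\ (j\in[k])\}.$$

*For $\varepsilon\in(0,1)$ one can find an exactly feasible point of value at least*

$$\frac{\mathrm{OPT}-\varepsilon}{18\,\alpha_{k+1}^2\,\beta},\qquad\text{where }\alpha_{k+1}^2=O(k).$$

*The numbers of operations and calls are polynomial in $n$, $1/r$, $\log\beta$ and $\log\big((2+\max_j\|Q_j\|)/\varepsilon\big)$.*

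*Proof* Rescale the quadratics and apply Lemma 4 and Corollary 2. With $\kappa:=3\sqrt{2\beta}\,\alpha_{k+1}$, we obtain $x\in\kappa G$ such that $x^TQ_jx\le1+\varepsilon\le\kappa^2$ for $j\in[k]$ and $x^TQ_0x\ge\mathrm{OPT}-\varepsilon$. Return $x/\kappa$. □

Taking $Q_1=\dots=Q_k=0$ recovers the unconstrained problem. Thus, up to a factor $O(k)$ and the additive tolerance, the two problems are equally approximable on every well-rounded symmetric body.

### 4.5 Illustrative examples

Some of the algorithms cited below are randomized. Repeating them and keeping the best answer makes all of our polynomially many calls succeed with high probability.

*Example 1* Let $G=\{x:x^TP_ix\le1,\ i\in[m]\}$ with $P_i\succeq0$ and $m\geq 2$, normalized so that $\frac1m\sum_iP_i=I$. Then (4) holds with $r=m^{-1/2}$. Nemirovski, Roos and Terlaky [21] give $\beta=O(\log m)$. Corollary 3 gives the ratio $O(k\log m)$ with $k$ indefinite constraints, independently of the data.

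*Example 2* Let $G$ be the unit ball of $\ell_p$ with $2\le p<\infty$, scaled to satisfy (4). Here $\beta$ depends only on $p$ [15, 18]. Suppose that a fixed number $k$ of quadratic inequalities, not necessarily homogeneous, have a solution in $G$. Theorem 5 and Lemma 4 find an $\varepsilon$-solution in $C_p\sqrt k\,G$, where $C_p$ depends only on $p$. The same applies to the other bodies for which Bhattiprolu, Lee and Naor [7] obtain constant-factor algorithms, including Schatten $p$-balls in this range of $p$.

*Example 3* Consider the set studied in [19], defined by $\|Ax-d\|\le a^Tx-g$ and one quadratic inequality. The conic inequality is equivalent to one quadratic and one linear inequality, so we may take $k=3$ and $G=\mathbb R^n$. There is then no expansion, and Corollary 1 gives $R_{D_3}=\overline{\operatorname{conv}}(S)$. This holds for both the strict and the non-strict set, without the containment and topological assumptions of [19]. Unlike the description in [19], it is not a finite list of conic quadratic inequalities.

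### 4.6 Comparison to earlier results

The results of [9, 10, 13, 19, 26] use no branching and give explicit inequalities, but they restrict the quadratics and the convex part. Corollary 1 has no such restrictions. It requires branching and, for general $G$, an expansion, and Proposition 2 shows that the expansion cannot be avoided. The algorithms of [5, 8, 14] need no expansion, but they count the description of $G$ among a fixed number of quadratics. Theorem 5 needs only an oracle for $G$. On intersections of ellipsoids, Corollary 3 extends the logarithmic ratio of [16] from one indefinite constraint to any fixed number.

Several ingredients have earlier sources.

- Disjunctions along linear forms were used for nonconvex quadratic programs by Saxena, Bonami and Lee [24].
- Conditioning a relaxation before rounding it is the idea behind [2, 22]. There the number of rounds grows with the accuracy, while the length in Proposition 1 depends only on $k$.
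- Solving a system of forms by choosing mutually orthogonal vectors goes back to Brauer [11].
- Lemma 1 is a quantitative Sard theorem in the sense of Yomdin [27]. Its proof combines the multiplier parametrization of [14] with a curve-length argument in the spirit of D'Acunto and Kurdyka [12].
- The rotation in Lemma 4 is of the kind used by Sturm and Zhang [25].
- The use of an approximate oracle inside the ellipsoid method is standard [17].

The exponent in Theorem 5 grows quickly with $k$, and we have not analyzed bit complexity. Proposition 2 proves that $\sqrt k$ is optimal for refutations of bounded depth. It does not prove that the loss $O(k)$ in Corollary 3 is optimal for all algorithms. Some loss is unavoidable even without constraints: on the cube, a polylogarithmic factor is necessary unless NP has quasi-polynomial algorithms [1].
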